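# Finding Any K-Means Fixed Point Is P-Hard, with Conditionally Tight Depth Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-means method has two phases: seeding and Lloyd's iteration. Since the introduction of $k$-means‖, it has been known that seeding can be parallelized. The second phase is usually considered the easy one, because each iteration is parallel. In this work we show that it is the phase that resists parallelism. For every fixed $k\ge 2$, finding *any* fixed point of Lloyd's iteration with $k$ nonempty clusters is P-complete, for multisets of $n$ points with polynomially bounded integer coordinates in unrestricted dimension. We then determine the exponent of the parallel time, under the hypothesis that verifiable sequential computations admit no general polynomial speedup. Under this hypothesis, no algorithm with polynomial work improves the exponent in the $\tilde O(1/\varepsilon)$ depth in which Lloyd's iteration reaches relative tolerance $\varepsilon$. Under the same hypothesis, an exact fixed point needs depth essentially $n^2$, which is tight for $k=2$. All the lower bounds follow from one unconditional reduction, which packs $T$ steps of a verifiable computation into about $\sqrt T$ points.

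## 1. INTRODUCTION

Few algorithms are run on large data as often as $k$-means. One picks $k$ initial centers and then repeats Lloyd's iteration, which assigns the points to their nearest centers and moves each center to the mean of its cluster. The process stops when nothing changes, or when the cost falls by less than an $\varepsilon$ fraction.

Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii [6] asked how to make this method parallel. They identified the $k$-means++ seeding [4] as its sequential part and replaced it by $k$-means‖, which takes logarithmically many rounds. They also observed that their seeding shortens the second phase. Even so, in their experiments on spam data, five rounds of seeding were followed by 23 to 37 of Lloyd's iterations.

This leaves the other half of the question. Can the second phase be compressed as the first one was? Bad examples for Lloyd's iteration do not settle this, since a parallel algorithm need not follow Lloyd's trajectory. It may use a better seed, try many seeds at once, extrapolate, or do something unrelated. All that it owes the user is some set of centers at which the method would stop, and there are usually many such sets.

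### 1.1 Our contributions

We show that in the worst case this freedom does not help. Our results hold for every fixed $k\ge2$. They concern multisets of points with polynomially bounded integer coordinates, with the dimension $d$ part of the input, and they require all $k$ clusters to be nonempty.

- Finding any fixed point is P-complete. So is meeting the tolerance $n^{-c}$, for any constant $c>0$.

- Lloyd's iteration meets the tolerance $\varepsilon$ in depth $\tilde O(1/\varepsilon)$. Under Hypothesis SL of Section 3.1, no algorithm with polynomial work achieves depth $\varepsilon^{-(1-\gamma)}(d\log n)^{O(1)}$ for any $\gamma>0$.

- Under the same hypothesis, no algorithm with polynomial work finds an exact fixed point in depth $n^{2-\gamma}d^{O(1)}$. For $k=2$, depth $\tilde O(n^2)$ suffices.

Depth is elapsed parallel time, including local computation. The bounds are about meeting the stopping condition. They do not limit how quickly one can approximate the optimal cost.

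## 2. RELATED WORK

Parallel seeding is now well understood. The analysis of $k$-means‖ was sharpened by Bachem et al. [5], Rozhoň [23], and Makarychev et al. [19]. Czumaj et al. [12] obtained a constant-factor approximation in a constant number of massively parallel rounds. These algorithms do not promise a fixed point.

The second phase has mostly been studied through its trajectory. Arthur and Vassilvitskii [3] and Vattani [25] showed that the trajectory can be very long. It has polynomial length on a polynomial grid [15] and in the smoothed setting [2]. Pokojovy et al. [21] gave an $O(1/t)$ convergence rate. Roughgarden and Wang [22] proved that predicting the outcome from *given* initial centers is PSPACE-complete.

Hardness of finding an arbitrary local optimum is known for other neighborhoods. Schäffer and Yannakakis [24] proved P-completeness for unweighted local max-cut. Manthey et al. [20] proved PLS-hardness for Hartigan's method for $k$-means, whose optimality condition is more demanding than Lloyd's. The difference matters: on noisy high-dimensional data, nearly every balanced partition can be a fixed point of Lloyd's iteration [18]. We know of no earlier lower bound on the parallel depth of finding an arbitrary such fixed point.

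Our reduction starts from the Sink-of-Verifiable-Line problem [1, 8], in the relaxed form of Choudhuri et al. [11]. Hubáček and Yogev [16] embedded verifiable lines in continuous local search. Ephraim et al. [13] used sequential ones to obtain depth lower bounds for Nash equilibria. Our task differs in two ways: the target is $k$-means, and a tight exponent leaves no room for a polynomial loss in the length of the line.

Several ingredients have precedents. Recursive checkpoints go back to Bennett [7], and Vattani's construction [25] is a counter with geometrically scaled gadgets. Carmon et al. [9] exclude stationary points by making all forces on a variable point the same way. Replacing gates by penalized variables, whose residuals then perform backpropagation, appears in [10, 14].

## 3. THE REDUCTION

In this section we fix notation, explain the idea, and state the results. The formal analysis is in Section 4.

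### 3.1 Notation and background

Let $X$ be a multiset of $n$ points in $\mathbb R^d$, more than $k$ of them distinct. We call $X$ *bounded* if its coordinates are integers of absolute value at most $n^3$. For centers $\mathcal C=(c_1,\dots,c_k)$, the cost is
$$\phi_X(\mathcal C)=\sum_{x\in X}\min_i\|x-c_i\|^2 .$$
Each point joins its nearest center, with ties going to the smallest index. Let $X_1,\dots,X_k$ be the resulting clusters and $\mu_1,\dots,\mu_k$ their centroids.

We call $\mathcal C$ *$\varepsilon$-stable* if all clusters are nonempty and
$$\sum_i |X_i|\,\|c_i-\mu_i\|^2\le\varepsilon\,\phi_X(\mathcal C).$$
The left side is the saving from moving the centers to the centroids. Hence centers with nonempty clusters are $\varepsilon$-stable whenever one more iteration would save at most an $\varepsilon$ fraction of the cost. We write *stable* for $0$-stable; these are the fixed points. Without the requirement of nonempty clusters, one could put one center at the mean and all the others far away.

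Work and depth refer to the PRAM model. Randomized algorithms must succeed with probability $2/3$. The notation $\tilde O$ hides factors polylogarithmic in $nd$.

A *verifiable line* of length $T$ consists of a bit string $\ell_0$ and Boolean circuits $S$ and $V$. Its labels are $\ell_{i+1}=S(\ell_i)$, and it is promised that $V(i,\ell_i)=1$ for $0\le i\le T$. Its *size* $s\ge\max(2,\log T)$ is the total size of the circuits, inputs included. A *forgery* is a pair $(i,\ell)$ with $0\le i\le T$, $V(i,\ell)=1$, and $\ell\ne\ell_i$. A *solution* is a list of pairs that contains $(T,\ell_T)$ or a forgery. Walking along the line finds a solution in $T$ steps.

**Hypothesis SL (sequential lines).** For no constants $\gamma>0$ and $C$ is there a randomized algorithm that solves all verifiable lines with work $(Ts)^C$ and depth $T^{1-\gamma}s^C$.

The hypothesis follows from the existence of continuous verifiable delay functions that support every polynomial length with circuits of size a fixed polynomial in the security parameter. Indeed, take $T$ to be a large power of that parameter. An algorithm violating the hypothesis then breaks either sequentiality or soundness. Ephraim et al. [13] introduced continuous verifiable delay functions and based them on repeated squaring and the Fiat–Shamir heuristic. Only the lower bounds in Theorem 2 use the hypothesis.

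### 3.2 Intuition behind the reduction

Place two very heavy points at $\pm e_0$, where $e_0$ is the first coordinate vector. Two centers settle near them, and the hyperplane between these centers can tilt slightly. Now add light points near the hyperplane. The tilt decides which side each light point is on, and the light points in turn pull on the centers and so determine the tilt. By placing them suitably, we make the self-consistent tilts approximate stationary points of a function of our choice.

Two difficulties remain. First, *every* fixed point must reveal a solution. The function can have no irrelevant stationary point, not even a saddle, and no center may get stuck on a few outliers. Second, the construction must be economical. Up to factors polynomial in $s$, we can afford only $\sqrt T$ points for $T$ steps.

### 3.3 Our reduction and its guarantees

The reduction is outlined in Algorithm 1.

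---
**Algorithm 1** From a verifiable line to a $k$-means instance.

1. Subdivide the line so that its circuits have constant depth (Section 4.1).
2. Build a function $F$ all of whose approximate stationary points reveal a solution (Section 4.2).
3. Replace $F$ by a sum $\Psi$ of univariate functions of linear forms (Section 4.3).
4. Encode $\Psi$ by light points, and add heavy points that force the allocation of the centers (Section 4.4).

---

It has the following two consequences.

THEOREM 1. *Fix $k\ge2$ and $c>0$. On bounded inputs, finding a stable set of $k$ centers and finding an $n^{-c}$-stable set of $k$ centers are both P-complete. That is, both can be done in polynomial time, and every problem in P reduces to each of them in NC.*

THEOREM 2. *Fix $k\ge2$ and consider bounded inputs and algorithms with polynomial work.*

*(a) An $\varepsilon$-stable set of centers can be found in depth $\tilde O(1/\varepsilon)$. Under Hypothesis SL, no randomized algorithm achieves depth $\varepsilon^{-(1-\gamma)}(d\log n)^{O(1)}$ for any constant $0<\gamma<1$.*

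*(b) If $k=2$, a stable set of centers can be found in depth $\tilde O(n^2)$. Under Hypothesis SL, for every fixed $k\ge2$, no randomized algorithm achieves depth $n^{2-\gamma}d^{O(1)}$ for any constant $0<\gamma<1$.*

### 3.4 A first look at the analysis

Suppose $T=2^h$. The function $F$ describes a binary counter. Level $j$ is responsible for an interval of $2^j$ steps. It lets the lower levels compute the label at the midpoint, stores this label, and then sends them to the second half. The verifier lets $F$ reward a stored label without knowing how it was obtained.

When level $j$ changes halves, the lower levels lose their rewards. To avoid a stationary point at that moment, the reward of level $j$ must exceed all the lower rewards together. A margin of $1+O(1/h)$ is enough. The rewards therefore grow like $(2+O(1/h))^j$, and their total is $O(T)$.

We next stretch the variables of level $j$ by about $2^{j/2}$. After this, every level has the same curvature, and the domain has radius about $\sqrt T$. The gradient is a sum of few univariate functions of small slope. Each can be approximated by a staircase with about $\sqrt T$ steps, and each step costs two data points.

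### 3.5 Matching parallel algorithms

The upper bounds in Theorems 1 and 2 are elementary. We include them to show that the lower bounds are tight.

Run Lloyd's iteration from $k$ data points. Whenever a cluster is empty, move its center to a data point on which no center sits. This does not raise the cost, and at most $k$ such moves make all clusters nonempty. An iteration takes polylogarithmic depth. On bounded inputs the cost stays between $1/2$ and $4dn^7$.

An iteration from centers that are not $\varepsilon$-stable multiplies the cost by at most $1-\varepsilon$. Thus $O(\varepsilon^{-1}\log(nd))$ iterations suffice. Moreover, every center is an average of at most $n$ integer points, so a center that moves does so by at least $n^{-2}$. This saves at least $n^{-4}$, and a stable set is reached in polynomial time (cf. [15]).

For $k=2$, we move one point at a time, as in [15] and in Hartigan's method. Maintain a partition with sizes $n_1,n_2$ and centroids at distance $\Delta$. Its cost is the cost of the one-cluster partition minus $B=n_1n_2\Delta^2/n$. Start by isolating the point farthest from the mean, so that $B$ is at least a $1/n$ fraction of the one-cluster cost.

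Suppose a point $x$ of part $i$ satisfies $\|x-\mu_j\|\le\|x-\mu_i\|$ for the other part $j$. Then $\|x-\mu_i\|\ge\Delta/2>0$, so $n_i\ge2$, and moving $x$ saves
$$\frac{n_i}{n_i-1}\|x-\mu_i\|^2-\frac{n_j}{n_j+1}\|x-\mu_j\|^2\ \ge\ \frac{\Delta^2}{4}\Big(\frac1{n_i-1}+\frac1{n_j+1}\Big)\ \ge\ \frac{\Delta^2}{n}\ \ge\ \frac{4B}{n^2}.$$
After $O(n^2\log n)$ moves no such point remains, and the two centroids are stable.

## 4. ANALYSIS

In this section we prove the following unconditional statement. Throughout, $k$ is fixed, and "poly" denotes a quantity bounded by $s^{O(1)}$.

THEOREM 3. *Fix $k\ge2$. From a verifiable line of length $T$ and size $s$ one can construct a bounded instance $X$ and a tolerance $\varepsilon$ with*
$$n\le\sqrt T\cdot\mathrm{poly},\qquad d\le\mathrm{poly},\qquad 1/\varepsilon\le T\cdot\mathrm{poly},$$
*such that every $\varepsilon$-stable set of $k$ centers yields a solution of the line. Both the construction and the decoding take work polynomial and depth polylogarithmic in $Ts$.*

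We first derive the main results from it.

PROOF OF THEOREM 1. Membership was shown in Section 3.5. For hardness, we reduce from the circuit value problem, which is P-complete [17]. Given a circuit with fixed inputs and $T$ topologically ordered gates, let $\ell_i$ consist of $i$, the values of the first $i$ gates, and zeros. The circuit $S$ increments the counter and fills in the next gate. The circuit $V$ checks the counter, the first $i$ gates, and the zeros, in logarithmic depth. There are no forgeries, so a solution gives the value of the circuit.

Apply Theorem 3, and replicate all points equally until $n^{-c}\le\varepsilon$. This increases the size polynomially and does not change which centers are $\varepsilon$-stable. □

PROOF OF THEOREM 2. The upper bounds are in Section 3.5. By Theorem 3, an algorithm violating (a) would solve verifiable lines in depth $T^{1-\gamma}\mathrm{poly}$. One violating (b) would solve them in depth $T^{1-\gamma/2}\mathrm{poly}$. In both cases the work is polynomial in $Ts$, contrary to Hypothesis SL. □

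We now establish Theorem 3.

### 4.1 Making the line shallow

LEMMA 4. *We may assume that the line has length $2^h\le T\cdot\mathrm{poly}$ with $h\ge1$, labels of $m\le\mathrm{poly}$ bits, and the all-zero start label. We may also assume that it is given by constant-depth circuits* Next *and* Check *of size* poly, *made of unbounded fan-in AND gates and NOT gates, with $\mathrm{Next}(i,\ell_i)=\ell_{i+1}$ and $\mathrm{Check}(i,\ell_i)=1$.*

PROOF. Pad the length to a power of two by repeating the last label, using $V(T,\cdot)$ at the new indices. For $i\ge1$, let $\hat\ell_i$ consist of $\ell_i$ and the values of all gates of the verifier on $(i,\ell_i)$. Let $\hat\ell_0=0$. Take a circuit $E$ of fan-in two that maps $(i,\hat\ell_i)$ to $\hat\ell_{i+1}$, with $\ell_0$ wired in. Pad it to $2^b-1\le\mathrm{poly}$ gates.

For $0\le g<2^b$, the new label of index $i2^b+g$ consists of $\hat\ell_i$, the values of the first $g$ gates of $E$ on $(i,\hat\ell_i)$, and zeros. The circuit Next fills in one more gate. When all are filled, it instead copies the output of $E$ into the first field and clears the rest.

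The circuit Check tests that the first field records an accepting computation of the verifier, or is zero if $i=0$. It also tests the first $g$ gates of $E$ and the zeros. These are local tests, and $g$ has $O(\log s)$ bits, so both circuits have constant depth and size poly.

An accepted label is determined by its index and the old label inside it. So a new forgery contains an old one. The last new label contains $\ell_T$. □

From now on we write labels as vectors in $\{\pm1\}^m$. Note that $h\le\mathrm{poly}$.

### 4.2 A function whose stationary points are solutions

Every real variable will have a *level* in $\{0,\dots,h\}$. A point $x$ is *$\delta$-stationary* for a function $F$ if all its coordinates lie in $[-3,3]$ and, for each variable $v$ of each level $j$,
$$\partial_vF(x)\le\delta2^j\ \text{ unless } x_v\ge2,\qquad \partial_vF(x)\ge-\delta2^j\ \text{ unless } x_v\le-2 .$$
A *register* is a block of $m$ variables of one level. At a $\delta$-stationary point, for every register $x$ of level $j$ and every $\ell\in\{\pm1\}^m$,
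$$\langle\nabla_xF,\ \ell-x\rangle\le4m\delta2^j. \tag{4.1}$$

**Smooth logic.** Let $\eta=1/h$. Let $\omega$ be a nonincreasing function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, such that the graph of $-\omega'$ is a symmetric trapezoid of height $1+\eta$. Thus $|\omega'|\le1+\eta$, and $\omega'$ is $O(h)$-Lipschitz.

We extend Boolean circuits to values in $[0,1]$ by reading NOT as $1-a$ and AND as $\omega(\sum_i(1-a_i))$. We convert between $[0,1]$ and $[-1,1]$ affinely. Let $\mathrm{rd}(t)=1-2\omega(t+\frac12)$. It equals $\mathrm{sgn}(t)$ when $|t|\ge\frac12$, and we apply it to vectors coordinatewise.

**Variables.** Each level $j\ge0$ has an *output register* $o_j$. Each level $j\ge1$ also has a *midpoint register* $z_j$ and a scalar *switch* $t_j$. Put $b_j=(1+\mathrm{rd}(t_j))/2$. When these values are bits, define
$$i_j=\sum_{l>j}b_l2^{l-1}.$$
The *index* of $z_j$ is $i_j+2^{j-1}$, and the index of $o_j$ is $i_j+2^j$. The *target* of a register is the true label at its index. The binary digits of these numbers are constant-depth functions of the $b_l$ with $l>j$, so smooth logic defines them for all values of the switches.

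Let $\pi(t)=20(|t|-1)^2$ for $|t|\ge\frac12$ and $\pi(t)=10-20t^2$ otherwise. For a register $x$, define
$$\Delta(x)=\sum_v\pi(x_v),\qquad \mathrm{ok}(x)=\mathrm{Check}(\text{index of }x,\ \mathrm{rd}(x)),$$
$$\mathrm{lock}(x)=\mathrm{ok}(x)\,\omega(\Delta(x)-1),\qquad \mathrm{hold}(x)=\mathrm{ok}(x)\,\frac{(5-\Delta(x))_+^2}{25}.$$
If $\Delta(x)<5$, then all $|x_v|>\frac12$. In that case $\mathrm{rd}(x)=\mathrm{sgn}(x)$ is locally constant, and $\Delta(x)=20\|x-\mathrm{sgn}(x)\|^2$.

Suppose the $b_l$ above the level of $x$ are bits. Call $x$ *engaged* if $\Delta(x)<5$ and $\mathrm{ok}(x)=1$. If $x$ is not engaged, then lock and hold have zero gradient in $x$. If it is engaged, then in the direction $\mathrm{sgn}(x)-x$,
$$\text{lock has derivative}\ \ge0,\qquad\text{hold has derivative}\ \ \tfrac{4}{25}\,\Delta(x)\,(5-\Delta(x))\ge0. \tag{4.2}$$

**Rewards.** Let $\mathrm{left}(t)=\omega(t+2)$ and $\mathrm{right}(t)=\omega(2-t)$. Both vanish on $[-1,1]$. Define
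$$g_j=\mathrm{left}(t_j)+\mathrm{right}(t_j)\,\mathrm{lock}(z_j)\in[0,1],\qquad G_j=\omega\Big(\sum_{l>j}(1-g_l)\Big).$$
The factor $G_j$ turns level $j$ off while a higher switch changes its bit. Let $U_0=\eta\,\mathrm{hold}(o_0)$, and for $j\ge1$ let
$$U_j=(1+\eta)\,\mathrm{lock}(z_j)\,(1-\mathrm{left}(t_j))+\eta\Big[\mathrm{lock}(z_j)(3+t_j)+\frac{3-t_j}{2}+\mathrm{hold}(z_j)+\mathrm{hold}(o_j)\Big].$$
When all coordinates are in $[-3,3]$, we have $0\le U_j\le1+9\eta$. With $q=2+9\eta$, this gives
$$\sum_{l<j}q^lU_l\le q^j,\qquad 2^j\le q^j\le e^{4.5}\,2^j. \tag{4.3}$$

**Proposals.** Each level proposes a label to the next one. For $j\ge0$, let $\mathrm{prop}_j=\mathrm{lock}(o_j)\,\mathrm{rd}(o_j)$. The lowest proposal performs one step of the line:
$$\mathrm{prop}_{-1}=\mathrm{Next}\Big(i_0,\ \mathrm{sel}_0\,\ell_0+\sum_{j\ge1}\mathrm{sel}_j\,\mathrm{rd}(z_j)\Big).$$
Here $\mathrm{sel}_j$ is the smooth version of "$j$ is the lowest level with $b_j=1$", and $\mathrm{sel}_0$ is that of "all $b_j$ are zero".

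Finally, let $F=F^{\rm rew}-\lambda F^{\rm pull}$, where
$$F^{\rm rew}=\sum_{j=0}^hq^jG_jU_j,$$
$$F^{\rm pull}=\|o_0-\mathrm{prop}_{-1}\|^2+\sum_{j=1}^h2^j\big(\|z_j-\mathrm{prop}_{j-1}\|^2+\|o_j-\mathrm{prop}_{j-1}\|^2\big).$$
A variable $v$ of level $j$ occurs only in terms of $F^{\rm pull}$ with weight at most $2^{j+1}$. All our formulas have constant depth, so $|\partial_vF^{\rm pull}|\le2^j\,\mathrm{poly}$ on the cube. Choose $\lambda\ge1/\mathrm{poly}$ such that $\lambda|\partial_vF^{\rm pull}|\le\eta2^j/(32m)$ for all such $v$ and $j$. Set $\delta=\min(\eta,\lambda)/(100m)$.

LEMMA 5. *At every $\delta$-stationary point of $F$, all switches satisfy $|t_j|\ge2$. Moreover, either some engaged register has a sign vector that is a forgery at its index, or $o_h$ is engaged and $\mathrm{sgn}(o_h)=\ell_{2^h}$.*

PROOF. The proof goes down the levels and then up again.

*Going down.* We show by downward induction on $j$ that:

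1. for each register of level $j$, lock is locally constant as a function of that register, with value $0$ or $1$;
2. if $j\ge1$, then $t_j\ge2$ when $\mathrm{lock}(z_j)=1$, and $t_j\le-2$ otherwise.

Assume this for all $l>j$. Then $b_l$ is a bit and $g_l=1$ for these $l$, so $G_j=1$.

Claim 1 can fail only for an engaged register $x$ with $1\le\Delta(x)\le2$. The function $F^{\rm rew}$ depends on $x$ only through $\mathrm{lock}(x)$, in which it is nondecreasing, and through the term $\eta q^j\mathrm{hold}(x)$. By (4.2), its derivative in the direction $\mathrm{sgn}(x)-x$ is at least $\eta2^j/2$. The pull changes this by at most $\eta2^j/8$. This contradicts (4.1).

For claim 2, let $a=\mathrm{lock}(z_j)\in\{0,1\}$. The terms of $F^{\rm rew}$ above level $j$ do not depend on $t_j$. The term of level $j$ has derivative
$$q^j\Big[(1+\eta)\,a\,|\mathrm{left}'(t_j)|+\eta\big(a-\tfrac12\big)\Big].$$
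Now consider the terms of levels $l<j$. If $|t_j|<1$, then $g_j=0$ nearby, so these terms vanish identically nearby. If $|t_j|\ge1$, then $b_j$ is locally constant, so they depend on $t_j$ only through $g_j$. We have
$$0\le\frac{\partial G_l}{\partial g_j}\le1+\eta,\qquad \frac{\partial g_j}{\partial t_j}=a\,|\mathrm{right}'(t_j)|-|\mathrm{left}'(t_j)| .$$
If $a=1$, then by (4.3) the lower terms contribute at least $-(1+\eta)q^j|\mathrm{left}'(t_j)|$. Hence $\partial F^{\rm rew}/\partial t_j\ge\eta q^j/2$. If $a=0$, they contribute at most $0$, and $\partial F^{\rm rew}/\partial t_j\le-\eta q^j/2$. After adding the pull, the derivative keeps its sign and exceeds $\delta2^j$ in magnitude. Stationarity now gives claim 2.

*Going up.* Suppose that no engaged register carries a forgery. Then the sign vector of each engaged register is its target. Call a register *locked* if its lock equals $1$. Locked registers are engaged.

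Hold the switches fixed. By claim 1, each $\mathrm{prop}_j$ with $j\ge0$ is locally constant. The same holds for $\mathrm{prop}_{-1}$, since a selected register $z_j$ is locked by claim 2. The selected register has index $i_0$, and if none is selected then $i_0=0$. Therefore $\mathrm{prop}_{-1}=\ell_{i_0+1}$, which is the target of $o_0$.

We claim that a register $x$ of level $j$ is locked whenever its target $\ell$ equals $\mathrm{prop}_{j-1}$. In the direction $\ell-x$, the derivative of $F^{\rm rew}$ is nonnegative, by (4.2) if $x$ is engaged and trivially otherwise. The derivative of $-\lambda F^{\rm pull}$ is $2\lambda2^j\|x-\ell\|^2$. By (4.1),
$$\|x-\ell\|^2\le2m\delta/\lambda<1/20 .$$
Since Check accepts the target, $x$ is locked.

In particular $o_0$ is locked. Suppose $o_{j-1}$ is locked, so that $\mathrm{prop}_{j-1}$ is the label of index $i_{j-1}+2^{j-1}$. If $b_j=0$, this is the target of $z_j$. Then $z_j$ is locked, contradicting claim 2. So $b_j=1$, the proposal is the target of $o_j$, and $o_j$ is locked. By induction $o_h$ is locked, and its index is $2^h$. □

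### 4.3 Reducing to univariate functions

A *smooth circuit* has constant depth and poly gates. Gate $g$ outputs $\psi_g(L_g)$, where $L_g$ is a linear form in the inputs and earlier gates, with integer coefficients bounded by poly. The function $\psi_g:\mathbb R\to[-1,1]$ is an explicit piecewise polynomial whose derivative is poly-bounded and poly-Lipschitz. The output of the circuit is one more such linear form, $L_{\rm out}$.

We can write
$$F=\sum_{j=0}^h2^jF_j,$$
where $F_j$ reads only variables of level at least $j$. To do so, put into $F_j$ the reward $(q/2)^jG_jU_j$ and the pull terms that contain $\mathrm{prop}_j$. The term with $\mathrm{prop}_{-1}$ goes into $F_0$.

Each $F_j$ is computed, on a neighborhood of the cube, by a smooth circuit. Indeed, the coefficient $(q/2)^j$ is bounded by (4.3), and products are given by $4ab=(a+b)^2-(a-b)^2$. Each univariate function can be flattened outside the range that occurs and scaled into $[-1,1]$.

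LEMMA 6. *One can add* poly *variables with levels, and construct $\delta'\ge1/\mathrm{poly}$ and a function*
$$\Psi(x)=\sum_\tau2^{j_\tau}f_\tau(\langle a_\tau,x\rangle)$$
*with* poly *terms, such that:*

*(i) each $a_\tau$ is an integer vector of norm at most* poly, *supported on variables of level at least $j_\tau$;*

*(ii) each $f'_\tau$ is* poly-*bounded and* poly-*Lipschitz on $\mathbb R$;*

*(iii) every $\delta'$-stationary point of $\Psi$ restricts to a $\delta$-stationary point of $F$.*

PROOF. Use a separate circuit for each $F_j$. Give each of its gates $g$ a new variable $y_g$ of level $j$, and let the linear forms read these variables. For a large $K$, put
$$\hat\Psi_j=L_{\rm out}-\frac K2\sum_g\big(y_g-\psi_g(L_g)\big)^2,\qquad \hat\Psi=\sum_j2^j\hat\Psi_j .$$
Write $\nu_g=K(y_g-\psi_g(L_g))$. For an input or gate variable $v$, write
$$B_v=\partial_vL_{\rm out}+\sum_g\nu_g\,\psi_g'(L_g)\,\partial_vL_g .$$
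Then $\partial_v\hat\Psi_j=B_v$ for an input $v$, and $\partial_{y_g}\hat\Psi_j=B_{y_g}-\nu_g$ for a gate $g$.

Consider a $2\delta'$-stationary point of $\hat\Psi$, where $\delta'\le1$. We go through the layers of the circuit from the output backwards, and show that $|\nu_g|\le\mathrm{poly}$ with a bound independent of $K$. If this holds for the gates that read $g$, then $|B_{y_g}|\le\mathrm{poly}$. If $y_g\ge2$, then $\nu_g\ge K$, so $\partial_{y_g}\hat\Psi_j<-2$ for large $K$. This contradicts stationarity. The case $y_g\le-2$ is symmetric. Hence $|y_g|<2$, and stationarity gives $|\nu_g-B_{y_g}|\le2\delta'$. This completes the induction.

It follows that $|y_g-\psi_g(L_g)|\le\mathrm{poly}/K$. Going forwards through the layers, every $y_g$ is within $\mathrm{poly}/K$ of the true value of its gate. The equations $\nu_g=B_{y_g}$, at the true gate values, are the chain rule for $F_j$, and they give $B_v=\partial_vF_j$ for every input $v$. Since the depth is constant,
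$$|\partial_v\hat\Psi_j-\partial_vF_j|\le(\delta'+1/K)\cdot\mathrm{poly}.$$
An input of level $l$ occurs only in the circuits with $j\le l$, whose weights sum to less than $2^{l+1}$. So for suitable $K,\,1/\delta'\le\mathrm{poly}$, the point restricts to a $\delta$-stationary point of $F$.

Now expand the squares in $\hat\Psi$. Every resulting term is a function of one linear form, except the products $y_g\psi_g(L_g)$. Let $\Gamma_g$ be an antiderivative of $\psi_g$, and replace each such product by
$$K'\big(\Gamma_g(L_g+y_g/K')-\Gamma_g(L_g)\big).$$
This changes its gradient on the cube by at most $\mathrm{poly}/K'$. Call the result $\Psi$. For a suitable integer $K'\le\mathrm{poly}$, each partial derivative of level $l$ changes by at most $\delta'2^l$, which proves (iii). The new forms $K'L_g+y_g$ are integral, which gives (i). For (ii), extend each $f'_\tau$ by constants outside the range that occurs on the cube. □

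### 4.4 The point set

**Rescaling.** Let $D$ be the number of variables of $\Psi$. For a variable $v$ of level $j$, put $r_v=2^{\lfloor j/2\rfloor}$. Define $r_\tau$ from $j_\tau$ in the same way, and let $r=2^{\lfloor h/2\rfloor}$. We change coordinates to $w_v=r_vx_v$.

Term $\tau$ becomes $2^{j_\tau}f_\tau(\langle u_\tau,w\rangle/r_\tau)$, where $u_{\tau v}=a_{\tau v}r_\tau/r_v$. By Lemma 6, $\|u_\tau\|_1\le\mathrm{poly}$. As a function of $\langle u_\tau,w\rangle$, the term has a poly-Lipschitz derivative bounded by $r_\tau\,\mathrm{poly}$. In particular,
$$|\partial\Psi/\partial w_v|\le r_v\cdot\mathrm{poly}\quad\text{for all }w\in\mathbb R^D. \tag{4.4}$$

**Convexity.** For a suitable $\Lambda\le\mathrm{poly}$, the function $\Psi+\frac\Lambda2\|w\|^2$ is a sum of poly *convex* functions of linear forms. To see this, make each term convex by adding a poly multiple of $\langle u_\tau,w\rangle^2$. For large $\Lambda$, what remains of $\frac\Lambda2\|w\|^2$ is a diagonally dominant quadratic form. It is therefore a nonnegative combination of the $w_v^2$ and the $(w_v\pm w_{v'})^2$.

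Let $\mathrm{clip}_v$ be the projection onto $[-2r_v,2r_v]$. For a small $\beta>0$, define
$$H(w)=(1-\beta\Lambda)\sum_v\int_0^{w_v}\mathrm{clip}_v(t)\,dt+\beta\Big(\Psi+\frac\Lambda2\|w\|^2\Big).$$
Then
$$\frac{\partial H}{\partial w_v}-w_v=\beta\frac{\partial\Psi}{\partial w_v}-(1-\beta\Lambda)\big(w_v-\mathrm{clip}_v(w_v)\big). \tag{4.5}$$
After renumbering the terms, we have
$$\nabla H(w)=\sum_{\tau=1}^J\sigma_\tau(\langle u_\tau,w\rangle)\,u_\tau ,$$
where $J\le\mathrm{poly}$, each $\sigma_\tau$ is nondecreasing, and $\|u_\tau\|_1\le Q$ for an integer $Q\le\mathrm{poly}$. The entries of $u_\tau$ are multiples of $1/r$.

Let $I=[-3Qr,3Qr]$. Choose $\beta\ge1/\mathrm{poly}$ so small that every $\sigma_\tau$ is $1$-Lipschitz and, for all $v$,
$$\beta\Lambda\le\tfrac12,\qquad \beta\,|\partial\Psi/\partial w_v|\le r_v/10,\qquad \sum_\tau|u_{\tau v}|\max_I|\sigma_\tau|\le2.1\,r. \tag{4.6}$$
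The second condition can be met by (4.4). In the third, the clipping term contributes at most $2r$ and the others at most $\beta r\cdot\mathrm{poly}$.

**Staircases.** Let $\alpha$ be the reciprocal of an integer, equal to a sufficiently small constant times $\beta\delta'/(JQ)$. For each $\tau$ we build a set $\Theta_\tau$ of distinct multiples of $\alpha$, called thresholds.

Between consecutive multiples $b$ of $\alpha$ in $I$, the integer $\lfloor\sigma_\tau(b)/(2\alpha)\rfloor$ grows by at most one. Put a threshold wherever it grows. On $I$, the function $\alpha\sum_b\mathrm{sgn}(t-b)$ then equals $\sigma_\tau(t)-\bar\sigma+O(\alpha)$, where $\bar\sigma$ is the average of the values of $\sigma_\tau$ at the ends of $I$. Add $\lfloor|\bar\sigma|/\alpha\rfloor$ consecutive thresholds just outside $I$, on the left if $\bar\sigma>0$ and on the right otherwise.

All thresholds have magnitude at most $6Qr$, and
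$$\alpha|\Theta_\tau|\le\max_I|\sigma_\tau|+O(\alpha). \tag{4.7}$$
Furthermore, let $t\in I$, and let $\chi_b\in\{-1,0,1\}$ satisfy $\chi_b=\mathrm{sgn}(t-b)$ whenever $|t-b|>\alpha$. Then
$$\alpha\sum_{b\in\Theta_\tau}\chi_b=\sigma_\tau(t)+O(\alpha). \tag{4.8}$$
The total number of thresholds is $n_0\le r\cdot\mathrm{poly}$.

**The instance.** We work in $\mathbb R^{1+D}$ with basis $e_0,e_1,\dots,e_D$. The subscript $\perp$ denotes the last $D$ coordinates. Put
$$\rho=5J,\qquad R=10^k\rho Q,\qquad \xi=\min(\alpha,\ \xi_0/R^2),\qquad M=\lceil n_0/\xi\rceil,$$
where $\xi_0$ is a sufficiently small constant. The multiset $X$ has three parts.

- *The frame.* Let $R_0=R$ and $R_{l+1}=\lfloor90R_l\rfloor/100$. For each $l$ with $R_l>0$ and each $1\le v\le D$, take $2^lM$ copies of each of $e_0\pm R_le_v$. There are $O(\log R)$ radii, so the frame has $N_F\le M\cdot\mathrm{poly}$ points.

- *The anchors.* Let $N=\lceil\max(N_F/\xi,\ 12\rho^2Qr/\alpha)\rceil$. Let $A_1=e_0$, $A_2=-e_0$, and $A_i=-10^{i-2}e_0$ for $3\le i\le k$. Take $N-N_F$ copies of $A_1$ and $N$ copies of every other anchor.

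- *The probes.* For each $\tau$ and each $b\in\Theta_\tau$, take the two points $\pm p_{\tau b}$, where
$$p_{\tau b}=\Big(-\frac{\rho^2b}{\alpha N},\ \rho\,u_\tau\Big).$$

Thus $n=kN+2n_0\le r\cdot\mathrm{poly}$, and $X$ has diameter at most $3R$. A probe has first coordinate in $[-\frac12,\frac12]$, and its other coordinates have $\ell_1$ norm at most $\rho Q<R/4$. So every probe lies in the interior of the convex hull of $A_2$ and the points $e_0\pm Re_v$.

Set $\varepsilon=\xi^2/(18R^2nN)$, and fix an $\varepsilon$-stable set $\mathcal C$. Since
$$\phi_X(\mathcal C)\le9R^2n+\sum_i|X_i|\,\|c_i-\mu_i\|^2,$$
the last sum is at most $\xi^2/N$. Hence
$$\|c_i-\mu_i\|\le\xi\ \text{ for all } i,\qquad \|c_i-\mu_i\|\le\xi/N\ \text{ if }|X_i|\ge N. \tag{4.9}$$

The purpose of the frame is to drag any center without an anchor towards $A_1$. The next lemma makes this precise.

LEMMA 7. *The $k$ anchors lie in $k$ different clusters.*

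PROOF. Call a center *anchored* if its cluster contains an anchor, and *free* otherwise. The frame and the probes have $O(\xi N)$ points in total. So, by (4.9), an anchored center is within $O(\xi R)$ of the average of its anchors. Voronoi cells are convex, so the anchors in a cluster are consecutive.

Suppose the lemma fails. Then there is a free center. Let $i$ be smallest such that $A_i$ and $A_{i+1}$ share a cluster. The gaps between consecutive anchors are $2,9,90,\dots$. If $i\ge2$, then $A_{i-1}$ is the only anchor of its cluster, and $A_i$ is closer to that cluster's center than to its own. Hence $i=1$.

Let $c^*$ be the common center of $A_1$ and $A_2$. It is the unique nearest anchored center to every frame point. For the rest of this proof, move the origin to $A_1$. Then $\|c^*\|\ge\frac12$, and $\|c\|\ge\|c^*\|$ for every center $c$. For a free center $c$, consider the affine function
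$$f_c(p)=\|p-c^*\|^2-\|p-c\|^2=\|c^*\|^2-\|c\|^2+2\langle p,c-c^*\rangle .$$
Let $f$ be the maximum of $0$ and all the $f_c$. Note that $f(0)=0$.

Let $Y$ be the multiset of frame points that belong to free centers, and let $c(p)$ be the center of $p\in Y$. Then $f(p)=f_{c(p)}(p)$ on $Y$, and $f=0$ on the rest of the frame.

We first show that $Y$ is nonempty. Take a free center $c$. If its cluster contains no frame point, it contains a probe, at which $f_c\ge0$. Both $c$ and $c^*$ have nonempty clusters, so $c\ne c^*$ and $f_c$ is not constant. Hence $f_c>0$ at some vertex of the convex hull described above. This vertex is not $A_2$, so it lies in $Y$. Thus $|Y|\ge M$.

Let $E=\sum_{p\in Y}\|c(p)\|^2\ge|Y|/4$. For a free center $c_i$,
$$\sum_{p\in X_i}\langle p-c_i,c_i\rangle=|X_i|\,\langle\mu_i-c_i,c_i\rangle=O(\xi R)\,|X_i| .$$
Removing the probes from these sums changes their total by $O(n_0R^2)=O(\xi R^2)|Y|$. Also $\langle p,c^*\rangle=O(\xi R^2)$ for every frame point $p$, because $p$ is orthogonal to $e_0$. Since $\xi R^2\le\xi_0$, we obtain
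$$0.95E\le\sum_{p\in Y}\langle p,c(p)-c^*\rangle\le1.05E. \tag{4.10}$$
The lower bound implies that $\sum_{p\in Y}f(p)\ge0.9E$.

We now bound the same sum from above. Write a point of $Y$ as $p=R_le$ with $e=\pm e_v$. Let $p'=R_{l+1}e$ and $c=c(p)$. Since $f_c(0)\le0\le f_c(p)$, we have $\langle e,c-c^*\rangle\ge0$. We also have $R_l-R_{l+1}\le R_l/10+1/100$ and $\|c-c^*\|\le2\|c\|\le4\|c\|^2$. Therefore
$$f(p)=f_c(p')+2(R_l-R_{l+1})\langle e,c-c^*\rangle\le f(p')+\tfrac15\langle p,c-c^*\rangle+0.08\,\|c\|^2 .$$
The point $p'$ is either the origin or a frame point with twice the multiplicity of $p$. So $\sum_{p\in Y}f(p')\le\frac12\sum_{p\in Y}f(p)$. Summing the last display and using (4.10) gives
$$\sum_{p\in Y}f(p)\le2(0.21+0.08)E=0.58E,$$
a contradiction. □

Every center is now within $O(\xi R)$ of its own anchor. Let $c_+$ and $c_-$ be the centers of $A_1$ and $A_2$, with clusters $X_+$ and $X_-$. The whole frame lies in $X_+$, and every probe lies in $X_+$ or $X_-$. It remains to read the tilt of the hyperplane between them.

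LEMMA 8. *There is a $\delta'$-stationary point $x$ of $\Psi$ such that $\mathrm{sgn}(x_v)=\mathrm{sgn}((c_+)_v)$ whenever $|x_v|\ge\frac12$.*

PROOF. Let $\chi_{\tau b}=\mathbf 1[p_{\tau b}\in X_+]-\mathbf 1[-p_{\tau b}\in X_+]$, and let $Z$ be the number of pairs $(\tau,b)$ with $\chi_{\tau b}=0$. The points of $X_+$ sum to
$$W=Ne_0+\sum_{\tau,b}\chi_{\tau b}\,p_{\tau b},$$
and those of $X_-$ sum to $-W$. The sizes $n_\pm=|X_\pm|$ lie in $[N,2N]$ and differ by at most $2Z$. Also $\|W\|^2\le2N^2$.

Put
$$\kappa=W_0/N,\qquad y=\alpha\sum_{\tau,b}\chi_{\tau b}\,u_\tau,\qquad w=y/\kappa .$$
Then $|\kappa-1|\le n_0/N\le\alpha$ and $W_\perp=\rho y/\alpha$. It follows that
$$\langle p_{\tau b},W\rangle=\frac{\rho^2\kappa}{\alpha}\big(\langle u_\tau,w\rangle-b\big). \tag{4.11}$$

The centroids are $\mu_\pm=\pm W/n_\pm$. So for every point $p$,
$$\|p-\mu_-\|^2-\|p-\mu_+\|^2=2\Big(\frac1{n_+}+\frac1{n_-}\Big)\Big[\langle p,W\rangle-\frac{\|W\|^2}2\Big(\frac1{n_+}-\frac1{n_-}\Big)\Big].$$
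The factor in front is at least $2/N$, and the second term in the bracket has magnitude at most $2Z$. For $p\in X$, replacing $\mu_\pm$ by $c_\pm$ changes the left side by $O(\xi R/N)<2/N$, by (4.9). Hence a data point with $|\langle p,W\rangle|>2Z+1$ lies on the side given by the sign of $\langle p,W\rangle$. By (4.11),
$$\chi_{\tau b}=\mathrm{sgn}(\langle u_\tau,w\rangle-b)\quad\text{whenever}\quad|\langle u_\tau,w\rangle-b|>\theta:=\frac{2\alpha(2Z+1)}{\rho^2}. \tag{4.12}$$

For each $\tau$, at most $2\theta/\alpha+1$ thresholds lie within $\theta$ of $\langle u_\tau,w\rangle$. Since $\rho^2\ge25J$, we get
$$Z\le J(2\theta/\alpha+1)\le(2Z+1)/6+J .$$
Thus $Z\le2J$ and $\theta<\alpha$.

By (4.6) and (4.7), $\|y\|_\infty\le2.5r$. So $\|w\|_\infty\le3r$, and every $\langle u_\tau,w\rangle$ lies in $I$. Now (4.8) and (4.12) give $\|y-\nabla H(w)\|_\infty=O(JQ\alpha)$. Substituting $y=\kappa w$ and (4.5), we find that for every $v$,
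$$\Big|\beta\frac{\partial\Psi}{\partial w_v}-(1-\beta\Lambda)\big(w_v-\mathrm{clip}_v(w_v)\big)\Big|\le\alpha|w_v|+O(JQ\alpha). \tag{4.13}$$

Together with (4.6), this implies
$$\tfrac12(|w_v|-2r_v)\le r_v/10+\alpha|w_v|+O(JQ\alpha),$$
and hence $|w_v|\le3r_v$. By the choice of $\alpha$, the right side of (4.13) is then at most $\beta\delta'r_v$. Consequently $\partial\Psi/\partial w_v\le\delta'r_v$ unless $w_v\ge2r_v$, and $\partial\Psi/\partial w_v\ge-\delta'r_v$ unless $w_v\le-2r_v$.

Let $x_v=w_v/r_v$. We have $\partial\Psi/\partial x_v=r_v\,\partial\Psi/\partial w_v$, and $r_v^2\le2^j$ for a variable of level $j$. So $x$ is $\delta'$-stationary.

Finally, $(\mu_+)_v=\rho\kappa r_vx_v/(\alpha n_+)$. When $|x_v|\ge\frac12$, this exceeds $\xi/N$ in magnitude. By (4.9), $(c_+)_v$ then has the sign of $x_v$. □

We can now put the pieces together.

PROOF OF THEOREM 3. Build $X$ as above and multiply it by $100Nr$. Scaling does not affect stability, and it makes all coordinates integers of magnitude at most $100NrR\le n^3$. We have $d=D+1\le\mathrm{poly}$ and $n\le r\cdot\mathrm{poly}\le\sqrt T\cdot\mathrm{poly}$. Also $1/\varepsilon\le n^2\cdot\mathrm{poly}\le T\cdot\mathrm{poly}$.

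The construction never evaluates the circuits of the line. It only rewires them, evaluates explicit univariate piecewise polynomials at grid points, and lists the resulting points. All of this takes polynomial work and polylogarithmic depth.

Given an $\varepsilon$-stable set, identify $c_+$ as the center with the largest first coordinate. By Lemmas 7, 8, and 6, its signs agree with those of a $\delta$-stationary point of $F$ on every coordinate of magnitude at least $\frac12$. By Lemma 5, these coordinates include all the switches, so we can compute the index of every register. They also include all coordinates of engaged registers.

List the index and sign vector of every register. By Lemma 5, this list contains the last label or a forgery. Lemma 4 turns it into a solution of the original line. □

## 5. CONCLUSIONS

We showed that reaching any fixed point of $k$-means is P-complete on bounded inputs, for every fixed $k\ge2$. Unless P = NC, the second phase of the method cannot be compressed to polylogarithmic depth by a deterministic algorithm, whatever seeding it uses. Under Hypothesis SL, Lloyd's iteration already has the best exponent of $1/\varepsilon$ among all parallel algorithms with polynomial work.

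Our instances use repeated points and a growing dimension. It would be interesting to know whether the problem stays P-hard in the plane when $k$ grows, and whether the tight exponents follow from a sequentiality assumption that does not involve verification.

## REFERENCES

[1] T. Abbott, D. Kane, and P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

[2] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *JACM*, 2011.

[3] D. Arthur and S. Vassilvitskii. How slow is the k-means method? *SoCG*, 2006.

[4] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[5] O. Bachem, M. Lucic, and A. Krause. Distributed and provably good seedings for k-means in constant rounds. *ICML*, 2017.

[6] B. Bahmani, B. Moseley, A. Vattani, R. Kumar, and S. Vassilvitskii. Scalable k-means++. *PVLDB*, 2012.

[7] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.

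[8] N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. *FOCS*, 2015.

[9] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.

[10] M. Carreira-Perpiñán and W. Wang. Distributed optimization of deeply nested systems. *AISTATS*, 2014.

[11] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, and G. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. *STOC*, 2019.

[12] A. Czumaj, S. H.-C. Jiang, Y. Jin, J. Lou, and W. Wang. Fully scalable MPC algorithms for Euclidean clustering: Constant approximation in constant rounds. arXiv:2604.00954, 2026.

[13] N. Ephraim, C. Freitag, I. Komargodski, and R. Pass. Continuous verifiable delay functions. *EUROCRYPT*, 2020.

[14] J. Fearnley, P. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024.

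[15] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica*, 2005.

[16] P. Hubáček and E. Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. *SODA*, 2017.

[17] R. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 1975.

[18] R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory. The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

[19] K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for k-means++ and k-means++ parallel. *NeurIPS*, 2020.

[20] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer. Complexity of local search for Euclidean clustering problems. *ISAAC*, 2024.

[21] M. Pokojovy, J. M. Jobe, and S. Lacoste-Julien. Lloyd's K-means clustering algorithm is Frank–Wolfe in disguise. arXiv:2607.25190, 2026.

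[22] T. Roughgarden and J. Wang. The complexity of the k-means method. *ESA*, 2016.

[23] V. Rozhoň. Simple and sharp analysis of k-means‖. *ICML*, 2020.

[24] A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.

[25] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 2011.
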